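# Uniqueness and Efficiency of the Compliance-Weighted LATE in Fuzzy Regression Discontinuity Designs with Many Weak Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fuzzy regression discontinuity design with covariates identifies a large class of weighted local average treatment effects (WLATEs). We show that with many weak covariate cells, the freedom to choose among them disappears. Let $m$ be the number of cells and $\Lambda$ the concentration parameter, and consider procedures that treat cells symmetrically and are valid under weak monotonicity. If $\Lambda=O(m^{3/4})$, every estimator that is consistent for some WLATE is consistent for the Compliance-Weighted LATE (CWLATE). Every equal-tailed confidence interval for any WLATE also covers the CWLATE, once widened by any margin that dominates $\Lambda^2/m^{3/2}$. Both the exponent and the margin are sharp. When $m^{1/2}\ll\Lambda\ll m^{2/3}$, a jackknife CWLATE estimator is efficient among procedures for all WLATEs. Under strong monotonicity, the learnable values in that range form the segment between the CWLATE and the unconditional LATE.

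## 1 Introduction

A fuzzy regression discontinuity design (RDD) with covariates has one first stage and one local average treatment effect (LATE) in each covariate cell, and the researcher must decide how to average them. Caetano, Caetano and Escanciano (2026), henceforth CCE, show that every convex average over cells with a nonzero first stage is identified. Among these WLATEs they recommend the CWLATE, whose weights are the squared first stages, because its implied instrument is perfectly correlated with the first stage. This is a population property, and CCE note that it is not an efficiency claim.

Two questions remain: (i) which identified averages can be learned when individual cells are weak, and (ii) whether the CWLATE is statistically the best of them. It is natural to ask these questions with many cells. CCE's application has up to 775 cells and as few as 4,591 observations.

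Our main result is that, over a sharply delimited range of first-stage strength, **a procedure that is valid for any WLATE is also valid for the CWLATE**. The procedure need not be linear, and its weights may be unspecified or depend on the data. It only has to treat cells symmetrically and stay within the range of the conditional LATEs.

The reason is that the true design has two statistically indistinguishable twins. In one, essentially no conditional LATE lies below the true CWLATE. In the other, essentially none lies above it. A procedure that is valid for both has nowhere else to go. We determine the order of the slack in this argument, which gives the four regimes in Table 1.

**Table 1: What can be learned under weak monotonicity**

| Strength | Result |
|---|---|
| $\Lambda=O(m^{1/2})$ | No WLATE is consistently estimable. |
| $m^{1/2}\ll\Lambda\ll m^{2/3}$ | Valid intervals cover the CWLATE up to a vanishing fraction of a standard error. The jackknife is efficient across all WLATEs. |
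| $m^{2/3}\lesssim\Lambda\lesssim m^{3/4}$ | Valid estimators still converge to the CWLATE. The slack is of order $\Lambda^2/m^{3/2}$. |
| $m^{3/4}\ll\Lambda\ll m$ | Valid estimators can converge to other values. |

Squared first-stage weights go back to the saturated two-stage least squares estimand of Angrist and Imbens (1995). Kolesár (2013) and Słoczyński (2020) study them under weak monotonicity. Our validity requirement is an asymptotic form of the weak causality of Blandhol et al. (2022), and choosing an estimand for its precision follows Goldsmith-Pinkham, Hull and Kolesár (2024).

The closest results concern many weak instruments. The threshold $m^{1/2}$ is due to Chao and Swanson (2005) and Mikusheva and Sun (2022). Evdokimov and Kolesár (2018), Boot and Nibbering (2024) and Yap (2025) develop jackknife inference with heterogeneous effects. Yap proves optimality for the jackknife estimand among unbiased tests built from three quadratic statistics. With a fixed number of instruments, Ding and Yap (2026) give robust inference on the two-stage least squares estimand, and Chow and Kasahara (2026) study which GMM weights are causal. Carr (2026) estimates the LATE of all switchers under weak monotonicity, using an index restriction to learn the first-stage signs. These papers start from an estimand or a class of estimators. To our knowledge, none shows that the estimand is forced.

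Our proofs use moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The second-moment step is a form of the S-lemma (Sturm and Zhang, 2003), and the resulting twins resemble the invalid-instrument model of Kolesár et al. (2015). Han and Niles-Weed (2024) prove stronger versions of our Lemma A.3.

Section 2 sets up the model and states the uniqueness results. Section 3 treats estimation, efficiency and sharpness. Section 4 concludes. The appendices contain all proofs.

## 2 Uniqueness in RDD with Many Cells

### 2.1 Model Setup

We observe an outcome $Y_i$, a binary treatment $X_i$, a running variable $Z_i$ and a covariate $W_i\in\{w_1,\dots,w_m\}$. Let $\delta_j=(\delta_X(w_j),\delta_Y(w_j))'$ collect the jumps of the conditional means of $X_i$ and $Y_i$ at the cutoff in cell $j$.

We maintain CCE's identifying conditions. Given $W_i$, the mean of $Y_i(0)$ is continuous at the cutoff, and the integrable treatment effect and the potential treatments are locally independent of $Z_i$. No cell contains both compliers and defiers (weak monotonicity).

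By CCE's Theorem 2.1, $\delta_Y(w_j)=\beta_j\delta_X(w_j)$, where $\beta_j$ is the conditional LATE. The identified WLATEs are the convex averages of the $\beta_j$ over cells with $\delta_X(w_j)\ne0$. Their values fill an interval

$$H=[\beta_{\min},\beta_{\max}].$$

Conversely, any distribution considered below is compatible with these conditions if $\delta_Y$ vanishes wherever $\delta_X$ does. To see this, give every unit in cell $j$ the effect $\beta_j$, generate treatment by thresholding an independent uniform variable, and set $Y_i(0)=Y_i-\beta_jX_i$.

We condition on all $(Z_i,W_i)$ and work within a given window around the cutoff. Limits are taken as $m\to\infty$, and $a_m\ll b_m$ means $a_m/b_m\to0$.

**Assumption 1 (Sampling).** (i) Each cell consists of $N=N_m\ge4$ blocks. A block has one observation at each point of a fixed grid $z_1,\dots,z_q$, which has at least $p+1$ points on each side of the cutoff. (ii) In each cell, the conditional means of $X_i$ and $Y_i$ are polynomials of degree at most $p$ on each side. (iii) Observations are independent, with $EY_i^4\le K$ and $\operatorname{Var}((X_i,Y_i)')\succeq I/K$.

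Let $\kappa=(\kappa_1,\dots,\kappa_q)$ be the least squares weights for the jump. Applying them to block $k$ of cell $j$ gives an unbiased estimate $V_{jk}$ of $\delta_j$. Define

$$\theta_j=(\mu_j,\gamma_j)'=\sqrt N\,\delta_j,\qquad \Lambda=\sum_j\mu_j^2,\qquad \beta_{CW}=\frac{\sum_j\mu_j\gamma_j}{\sum_j\mu_j^2}.$$

Up to a variance factor, $\Lambda$ is the concentration parameter. Fix a positive sequence $\Lambda_m\ll m$, and put

$$\lambda=\frac{\Lambda_m}{m},\qquad s_m=\frac{\sqrt m}{\Lambda_m},\qquad r_m=\frac{\Lambda_m^2}{m^{3/2}}.$$

The standard error of the CWLATE will be of order $s_m$, and the slack of order $r_m$. Let $\mathcal P_m$ be the set of designs that satisfy the conditions above and

$$\max_j|\theta_j|\le1,\qquad \sum_j\mu_j^2\ge\Lambda_m/2,\qquad \sum_j|\theta_j|^2\le K\Lambda_m .$$

We consider possibly randomized procedures and use three definitions.

* An estimator is **causal** if its distance from $H$ tends to zero in probability, uniformly on $\mathcal P_m$.
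* An interval $[\hat L,\hat U]$ is **honest** with error rates $(\alpha_1,\alpha_2)$ if $P(\hat L>\beta_{\max})\le\alpha_1+o(1)$ and $P(\hat U<\beta_{\min})\le\alpha_2+o(1)$, uniformly on $\mathcal P_m$.
* A procedure is **symmetric** if relabeling the cells does not change its distribution given the data.

A uniformly consistent estimator of any WLATE is causal. A uniformly valid equal-tailed $1-\alpha$ interval for any WLATE is honest with rates $(\alpha/2,\alpha/2)$. Procedures that are valid on a larger model, such as one with smooth nonpolynomial means, also qualify. Any procedure becomes symmetric if the cells are first shuffled, so our results hold for arbitrary procedures on average over labelings.

It remains to describe the true design. Fix a distribution $F$ of $(X,Y)$ with $X$ binary, finite fourth moments and nonsingular covariance $\Sigma$. Fix a bounded $\mathbb R^2$-valued function $\ell$ with $\int\ell\,dF=0$ and $\int(x,y)'\ell'\,dF=I$. Let $\phi$ be the piecewise polynomial with $\phi(z_l)=\kappa_l/|\kappa|^2$, which has a unit jump. A design is *tilted* if an observation at $z$ in cell $j$ has distribution

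$$\{1+\phi(z)\,\delta_j'\ell(x,y)\}\,F(dx,dy). \tag{1}$$

Let $\tau^2=\sum_j(\gamma_j-\beta_{CW}\mu_j)^2/\Lambda$ be the compliance-weighted variance of the conditional LATEs. Standardize the cells by

$$u_j=\frac{\mu_j}{\sqrt\lambda},\qquad v_j=\frac{\gamma_j-\beta_{CW}\mu_j}{\tau\sqrt\lambda}.$$

Bars denote averages over cells. If $\Lambda=\Lambda_m$, then $\overline{u^2}=\overline{v^2}=1$ and $\overline{uv}=0$.

**Assumption 2 (True Design).** The true design $P_m$ is tilted and has $\Lambda=\Lambda_m$. For a constant $C$: (i) $|\beta_{CW}|\le C$ and $0<\tau\le C$; (ii) $\max_j|(u_j,v_j)|\le C$; (iii) $\bar u^2+\bar v^2\le1-1/C$.

Part (ii) says that no cell dominates. Part (iii) says that the standardized cells do not concentrate on a line, so in particular compliance varies. All true first stages may be positive. The excluded case $\tau=0$ is trivial, since then $H=\{\beta_{CW}\}$. Throughout, $K$ is large enough relative to $C$ and $F$.

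### 2.2 WLATEs and the CWLATE

Let $\tilde P_m$ be the distribution of the data after the cells are shuffled uniformly at random. In this subsection, $\beta_{CW}$ and $\tau$ always refer to the true design.

**Theorem 2.1 (Indistinguishable Twins).** *Let Assumptions 1 and 2 hold, and let $r_m\ll\varepsilon_m\le1$. There are a constant $C_0$ and mixtures $Q_m^+,Q_m^-$ of tilted designs in $\mathcal P_m$ such that:*

*(a) every design in $Q_m^+$ has $H\subset[\beta_{CW}-\tau\varepsilon_m,\ \beta_{CW}+C_0\tau/\varepsilon_m]$;*

*(b) every design in $Q_m^-$ has $H\subset[\beta_{CW}-C_0\tau/\varepsilon_m,\ \beta_{CW}+\tau\varepsilon_m]$;*

*(c) the total variation distance between $\tilde P_m$ and each of $Q_m^\pm$ tends to zero.*

**Theorem 2.2 (Uniqueness of the CWLATE).** *Let Assumptions 1 and 2 hold.*

*(a) If $r_m\ll\varepsilon_m\le1$, every symmetric honest interval satisfies*

$$\liminf_m P_m\big(\hat L-\tau\varepsilon_m\le\beta_{CW}\le\hat U+\tau\varepsilon_m\big)\ge1-\alpha_1-\alpha_2 .$$

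*(b) If $\Lambda_m=O(m^{3/4})$, every symmetric causal estimator satisfies $\hat\beta-\beta_{CW}\to0$ in $P_m$-probability.*

These conclusions hold even if the procedure knows $F$, $\ell$ and $\Lambda_m$. Since $r_m/s_m=\Lambda_m^3/m^2$, the margin in (a) can be made negligible relative to the standard error when $\Lambda_m\ll m^{2/3}$.

The exponents have a simple source. A moment of degree $k$ of the $\theta_j$ has size $\lambda^{k/2}$ and is estimated with error $m^{-1/2}$. It is therefore visible only if $\Lambda_m\gg m^{1-1/k}$.

Second moments reveal the mean and variance of the $\beta_j$ under compliance weights. A distribution with a given mean and variance can have its lower or upper endpoint arbitrarily close to the mean, so only the mean is certain to lie in $H$. Third moments do not help, because a few outlying cells can reproduce them. The choice of estimand returns only when fourth moments rule out those cells.

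### 2.3 Examples

**Example 2.1 (Other Targets).** Let $\beta_\omega$ be the average conditional LATE, or the LATE of all switchers, which has weights $|\delta_X|$. Consider a symmetric, uniformly valid, equal-tailed $1-\alpha$ interval for $\beta_\omega$. One endpoint must reach $\beta_\omega$. By the proof of Theorem 2.2, the other must reach $\beta_{CW}$, up to the margin. With probability at least $1-\alpha-o(1)$, the length is thus at least $|\beta_\omega-\beta_{CW}|-\tau\varepsilon_m$. These targets are identified, but their intervals cannot shrink unless the targets approach the CWLATE.

**Example 2.2 (Strata).** Suppose the cells fall into a fixed number of known strata of comparable size and strength. Each stratum satisfies Assumption 2 with its own $F$ and $\ell$, and the procedure is symmetric only within strata. Apply Theorem 2.1 in each stratum and add the total variation distances. With the probability in Theorem 2.2(a), every honest interval then comes within $C\varepsilon_m$ of the range of the stratum CWLATEs. The researcher can choose weights across strata, but is held to compliance weights within them.

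**Example 2.3 (Binary Outcomes).** The twins contain large effects, and CCE's conditions restrict only the mean of $Y_i(0)$. A version of the result survives with bounded effects and full independence.

Take $p=0$, $q=2$, $F$ uniform on $\{0,1\}^2$ and $\ell=(4x-2,4y-2)'$. The jump in $P(X=x,Y=y)$ is

$$\tfrac12\delta_X(w_j)\{(2x-1)+\beta_j(2y-1)\}.$$

If $|\beta_j|\le1$, this distribution is generated by binary potential outcomes that are independent of $Z_i$, with switchers' success probabilities equal to $(1\pm\beta_j)/2$.

Now let $|\beta_{CW}|\le1/2$, $\tau\to0$ and $\varepsilon_m\ge2C_0\tau$. Both twins then belong to this smaller model, so Theorem 2.2(a) applies to intervals that are honest only there. The margin can be taken to be $o(s_m)$ when $\Lambda_m\ll m^{2/3}$ and $\tau^2\ll s_m$. This permits $\tau\gg s_m$, in which case different WLATEs lie many standard errors apart.

### 2.4 Known First-Stage Signs

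Suppose the researcher imposes strong monotonicity. Let $\mathcal P_m^+$ contain the designs in $\mathcal P_m$ with all $\mu_j\ge0$ and $\bar u\ge1/K$. Write $\beta_U=\sum_j\gamma_j/\sum_j\mu_j$ for the unconditional LATE.

**Theorem 2.3 (Strong Monotonicity).** *Let Assumptions 1 and 2 hold with all $\mu_j\ge0$. Consider a symmetric interval that is honest on $\mathcal P_m^+$.*

*(a) If $\Lambda_m\ll m^{1/2}$, it covers $\beta_U$ with probability at least $1-\alpha_1-\alpha_2-o(1)$.*

*(b) If $\Lambda_m\ll m^{2/3}$, then for each fixed $\varepsilon>0$ it comes within $\tau\varepsilon$ of the segment between $\beta_U$ and $\beta_{CW}$, with at least the same probability.*

*(c) Conversely, $\beta_U$ is uniformly consistently estimable on $\mathcal P_m^+$ if $\Lambda_m\to\infty$. So is every fixed convex combination of $\beta_U$ and $\beta_{CW}$ if $\Lambda_m\gg m^{1/2}$. If $\Lambda_m\gg m^{2/3}$, some symmetric honest interval shrinks to the WLATE with weights $\mu_j^3$.*

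Thus, when $m^{1/2}\ll\Lambda_m\ll m^{2/3}$, the two estimands that CCE compare are the endpoints of everything that can be learned.

## 3 Estimation of the CWLATE

CCE's plug-in estimator is designed for fixed $m$. Under Assumption 2, the average outer product of the cell estimates $N^{-1/2}\sum_kV_{jk}$ converges to $\Omega=|\kappa|^2\Sigma$. The plug-in estimator therefore converges to $\Sigma_{XY}/\Sigma_{XX}$, whatever the treatment effects are. This is the usual many-instrument bias, and the jackknife removes it (Angrist, Imbens and Krueger, 1999).

**Jackknife estimator.** Consider a monomial in $\theta_j$ of degree $d\le4$. Replace its factors by the corresponding coordinates of $d$ distinct block estimates, average over all such choices, and multiply by $N^{d/2}$. This gives an unbiased estimator $U_j[\cdot]$, which we extend linearly to polynomials. Set

$$\hat\beta_J=\frac{\sum_jU_j[\mu\gamma]}{\sum_jU_j[\mu^2]},\qquad \widehat{se}=\frac{\{\sum_j(U_j[\mu\gamma]-\hat\beta_JU_j[\mu^2])^2\}^{1/2}}{|\sum_jU_j[\mu^2]|}.$$

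The next result adapts known many-instrument results to our model.

**Proposition 3.1.** *(a) If $\Lambda_m=O(m^{1/2})$, no causal estimator exists. (b) If $\Lambda_m\gg m^{1/2}$, then $(\hat\beta_J-\beta_{CW})/\widehat{se}\to_dN(0,1)$ and $\widehat{se}$ is of exact order $s_m$, uniformly on $\mathcal P_m$.*

**Efficiency.** Define

$$A=\begin{pmatrix}-\beta_{CW}&1/2\\1/2&0\end{pmatrix},\qquad \sigma^2=2\operatorname{tr}(A\Omega A\Omega),\qquad z_\alpha=\Phi^{-1}(1-\alpha).$$

We evaluate efficiency at the least informative tilt, $\ell=\Sigma^{-1}\{(x,y)'-E_F(X,Y)'\}$, with $F$ of bounded support.

**Theorem 3.2 (Efficiency across All WLATEs).** *Let Assumptions 1 and 2 hold with this $\ell$ and with $\tau\ge1/C$. Suppose $N\to\infty$ and $m^{1/2}\ll\Lambda_m\ll m^{2/3}$. Let $\hat L$ be symmetric, with $P(\hat L>\beta_{\max})\le\alpha+o(1)$ uniformly on $\mathcal P_m$. Then, for every $x>0$,*

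$$\limsup_mP_m\big(\hat L>\beta_{CW}-x\sigma s_m\big)\le\Phi(x-z_\alpha).$$

*The bound $\hat L=\hat\beta_J-z_\alpha\widehat{se}$ attains equality. The mirror-image statement holds for upper bounds.*

Under these conditions $\beta_{\max}$ exceeds $\beta_{CW}$ by a nonvanishing amount, and $\hat L$ only has to stay below $\beta_{\max}$. Even so, no choice of weights gives a more informative bound than the CWLATE does.

**Sharpness.** Let $\beta_a$ be the WLATE with weights proportional to $\mu_j^2(1+au_j+a^2u_j^2)$. These are nonnegative because $1+t+t^2\ge3/4$.

**Theorem 3.3 (Sharpness).** *Let $\Lambda_m\gg m^{2/3}$, and let $a=a_m$ satisfy $s_m\ll|a|\ll r_m$ and $|a|\le1$. There is a symmetric interval that covers $\beta_a$ with probability tending to one, uniformly on $\mathcal P_m$. Under Assumption 2 its length is $o_p(|a|)$, and*

$$\beta_a-\beta_{CW}=\tau a\,\overline{u^2v}+O(\tau a^2). \tag{2}$$

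*If $\Lambda_m\gg m^{3/4}$ and $a$ is a small nonzero constant, some symmetric causal estimator is consistent for $\beta_a$ under Assumption 2.*

Suppose that $\tau$ and $\overline{u^2v}$ stay away from zero. For small $a$, the interval then lies at a distance of order $|a|$ from the CWLATE, on a side determined by the sign of $a$. This has three consequences:

* When $\Lambda_m\gg m^{2/3}$, Theorem 2.2(a) fails for every margin of smaller order than $\min(r_m,1)$.
* When $\Lambda_m\gg m^{2/3}$, the conclusion of Theorem 3.2 fails.
* When $\Lambda_m\gg m^{3/4}$, the conclusion of Theorem 2.2(b) fails.

## 4 Conclusions

Squared first-stage weights are often seen as a by-product of two-stage least squares, with no independent justification. With many weak cells and unknown first-stage signs, they are forced. Up to strength $m^{3/4}$, every symmetric causal estimator converges to the CWLATE. Between $m^{1/2}$ and $m^{2/3}$, the CWLATE is also the efficient target. A researcher who wants another average needs more information, such as known signs, predictors of compliance, or further restrictions on the outcomes.

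The results have limits. They concern designs in which no cell dominates, and we take the window as given and set aside smoothing bias. We do not study which average is best when individual cells are informative.

## Appendix A: Uniqueness Proofs

Constants $C'$ and $c>0$ may change from line to line and do not depend on $m$ or $N$. Let $P_\theta$, with density $p_\theta$, be the distribution of one cell's data under (1) with $\delta=\theta/\sqrt N$. For a distribution $\nu$ of $\theta$, write $P_\nu=\int P_\theta\,d\nu$, and let $P_\nu^m$ be its $m$-fold product. We use three standard facts:

* $1+\chi^2$ is multiplicative over products.
* $\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$.
* $P(E)^2\le\{1+\chi^2(P\|Q)\}\,Q(E)$ for every event $E$.

**Lemma A.1 (Moment Matching).** *Let $G$ be a distribution of $(u,v)$ on the disc of radius $C$, with*

$$\int u^2dG=\int v^2dG=1,\qquad\int uv\,dG=0,\qquad\Big(\int u\,dG\Big)^2+\Big(\int v\,dG\Big)^2\le1-\frac1C .$$

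*There is a constant $C_0$, depending only on $C$, such that for each $\varepsilon\in(0,1]$ the set*

$$\mathcal D_\varepsilon=\{(u,tu):u\in\mathbb R,\ -\varepsilon\le t\le C_0/\varepsilon\}$$

*carries distributions $G_2$ and $G_3$ with the following properties.*

*(a) $G_2$ matches the moments of $G$ up to degree two and is supported in the disc of radius $C_0$.*

*(b) $G_3$ matches them up to degree three and is supported in the disc of radius $C_0/\varepsilon$. It has mass at most $C_0\varepsilon^3$ outside the disc of radius $C_0$.*

**Proof.** Replacing $\varepsilon$ by a small multiple of itself, we may assume that it is below any given constant depending on $C$.

(a) Put $w=v+\varepsilon u$, so that $\int uw\,dG=\varepsilon$. Let $M$ be any linear functional on polynomials of degree at most two whose values at $1,u,w,u^2,uw,w^2$ are within $\varepsilon/2$ of their $G$-integrals. We construct a measure with moments $M$.

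Set $\eta=M(uw)/M(w^2)\in[\varepsilon/4,2\varepsilon]$ and $y=u-\eta w$. Then $M(yw)=0$. Both $M(y^2)$ and $M(w^2)$ equal $1+O(\varepsilon)$, and

$$d:=M(1)-\frac{M(y)^2}{M(y^2)}-\frac{M(w)^2}{M(w^2)}\ge\frac1C-O(\varepsilon)\ge\frac1{2C}.$$

Put mass $p_1=M(y)^2/M(y^2)+d/2$ on the line $w=0$, divided equally between the two points

$$y=\frac{M(y)}{p_1}\pm\Big\{\frac{M(y^2)}{p_1}-\frac{M(y)^2}{p_1^2}\Big\}^{1/2}.$$

The expression in braces is positive. Put mass $p_2=M(w)^2/M(w^2)+d/2$ on the line $y=0$ in the same way, with the roles of $y$ and $w$ exchanged.

The resulting measure $B(M)$ has moments $M$. Its atoms and masses are continuous in $M$, and the atoms are uniformly bounded because $p_1,p_2\ge1/(4C)$. The first line has slope $t=-\varepsilon$, and the second has slope $t=1/\eta-\varepsilon\in[0,4/\varepsilon]$. Hence $B(M)$ is carried by $\mathcal D_\varepsilon$. Taking $M$ to be the moments of $G$ gives $G_2$.

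(b) Let $e_i=(1,i)$ for $i=1,\dots,4$, in $(u,v)$ coordinates. By the Vandermonde determinant, the $e_i^{\otimes3}$ form a basis of the symmetric 3-tensors on $\mathbb R^2$. Choose $x_0$, depending only on $C$, so that for every $M$ above the third-moment tensor of $G-B(M)$ has coordinates in $[-x_0,x_0]^4$ in this basis.

For $x$ in this cube, let $F_x$ put mass $|x_i|R^{-3}$ at $\operatorname{sign}(x_i)Re_i$, for $i=1,\dots,4$. Its third-moment tensor is $\sum_ix_ie_i^{\otimes3}$. Its moments of degree at most two are continuous in $x$ and are $O(x_0/R)$. With $R$ a large constant times $1/\varepsilon$, the moments $M_x$ of $G-F_x$ are therefore admissible in part (a).

Map $x$ to the coordinates of the third-moment tensor of $G-B(M_x)$. This is a continuous map of the cube into itself, so it has a fixed point $x$ by Brouwer's theorem. Then $G_3=B(M_x)+F_x$ matches all moments of degrees zero to three and has the stated support and tail properties. ∎

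**Lemma A.2 (Distance between Mixtures).** *Let $\Gamma=|\kappa|^{-2}\int\ell\ell'dF$. If $\nu$ and $\nu'$ are supported in a disc of sufficiently small radius $\varrho$ about the origin, then*

$$\chi^2(P_{\nu'}\|P_\nu)\le\sup_{\theta_0\in\operatorname{supp}\nu}\sum_{k\ge1}\frac{(1+C'\varrho)^k}{k!}\|\Delta_k\|^2,\qquad \Delta_k=\int\{\Gamma^{1/2}(\theta-\theta_0)\}^{\otimes k}d(\nu'-\nu),$$

*where $\|\cdot\|$ is the Frobenius norm. In particular, if all moments of degree less than a fixed $k$ agree, the divergence is $O(\varrho^{2k})$.*

**Proof.** Jensen's inequality gives $1/p_\nu\le\int p_{\theta_0}^{-1}d\nu(\theta_0)$. It therefore suffices to bound $\int(p_{\nu'}-p_\nu)^2/p_{\theta_0}$. Multiplying over the observations $i$ in the cell,

$$\int\frac{p_\theta\, p_{\tilde\theta}}{p_{\theta_0}}=\prod_i\{1+(\theta-\theta_0)'\Gamma_i(\tilde\theta-\theta_0)\},\qquad \Gamma_i=\frac{\phi(Z_i)^2}{N}\int\frac{\ell\ell'\,dF}{1+\phi(Z_i)\theta_0'\ell/\sqrt N}.$$

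Since $\sum_i\phi(Z_i)^2=N/|\kappa|^2$, we have $0\preceq\Gamma_i\preceq c_i\Gamma$ for numbers $c_i$ with $\sum_ic_i\le1+C'\varrho$.

Expand the product and integrate $\theta$ and $\tilde\theta$ against $\nu'-\nu$. The empty set contributes zero. A set $S$ of $k$ observations contributes a quadratic form with matrix $\bigotimes_{i\in S}\Gamma_i$, which is at most $\|\Delta_k\|^2\prod_{i\in S}c_i$. Finally, $\sum_{|S|=k}\prod_{i\in S}c_i\le(\sum_ic_i)^k/k!$. ∎

From now on, $\nu$ is the empirical distribution of the true $\theta_1,\dots,\theta_m$. It is supported in a disc of radius $C'\sqrt\lambda$.

**Lemma A.3 (Shuffling).** *Under Assumption 2, $\mathrm{KL}(\tilde P_m\|P_\nu^m)\le C'\lambda(1+\log m)$.*

**Proof.** Reveal the shuffled cells in order. Let $\nu_k$ be the empirical distribution of the $m-k+1$ parameters not used before step $k$. Given the earlier data, the $k$th cell's distribution is a mixture of the $P_{\nu_k}$. The chain rule and convexity give

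$$\mathrm{KL}(\tilde P_m\|P_\nu^m)\le\sum_kE\,\chi^2(P_{\nu_k}\|P_\nu).$$

The unused parameters are a simple random sample, and sampling without replacement does not increase the variance of a mean. The $k$th term is thus at most $(m-k+1)^{-1}\int\chi^2(P_\theta\|P_\nu)\,d\nu$. By Lemma A.2, the integral is at most $C'\lambda$. Summing over $k$ finishes the proof. ∎

In particular, $\mathrm{TV}(\tilde P_m,P_\nu^m)\to0$ whenever $\Lambda_m=O(m^{3/4})$.

**Proof of Theorem 2.1.** Write $\varepsilon=\varepsilon_m$ and $\zeta=r_m/\varepsilon\to0$, and note that $m\lambda^4=r_m^2$. Apply Lemma A.1 to the empirical distribution of the $(u_j,v_j)$. Let $\nu^{(2)},\nu^{(3)}$ be the images of $G_2,G_3$ under

$$(u,v)\mapsto\sqrt\lambda\,(u,\ \beta_{CW}u+\tau v).$$

A point $(u,tu)$ with $u\ne0$ becomes a cell with conditional LATE $\beta_{CW}+\tau t$. The origin becomes a cell with no jump in either variable. Designs drawn from either distribution therefore satisfy (a). We choose between the two as follows.

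*Case 1: $\lambda/\varepsilon^2\ge\zeta$.* Use $\nu^{(2)}$. By Lemma A.2,

$$m\chi^2(P_{\nu^{(2)}}\|P_\nu)\le C'm\lambda^3=\frac{C'\zeta^2}{\lambda/\varepsilon^2}\le C'\zeta .$$

*Case 2: $\lambda/\varepsilon^2<\zeta$.* Use $\nu^{(3)}$, whose support has radius at most $C'\sqrt\zeta\to0$. Here $\Delta_1=\Delta_2=\Delta_3=0$, and $\|\Delta_k\|\le(C'\sqrt\lambda)^k\varepsilon^{3-k}$ for $k\ge4$. Hence

$$m\chi^2(P_{\nu^{(3)}}\|P_\nu)\le m\varepsilon^6\sum_{k\ge4}\frac{(C'\lambda/\varepsilon^2)^k}{k!}\le\frac{C'm\lambda^4}{\varepsilon^2}=C'\zeta^2 .$$

Draw the cell parameters independently from the chosen distribution. The distribution of the resulting data is within $o(1)$ of $P_\nu^m$ in total variation, and so within $o(1)$ of $\tilde P_m$ by Lemma A.3.

It remains to check that the drawn design lies in $\mathcal P_m$ with probability tending to one. Its parameters tend to zero uniformly, so (1) defines a distribution that satisfies Assumption 1. In Case 1, the fourth moments of $(u,v)$ are bounded. In Case 2 they are $O(1/\varepsilon)$, and $\varepsilon>\lambda/r_m\ge m^{-1/2}$. In both cases Chebyshev's inequality gives

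$$\sum_j\mu_j^2/\Lambda_m=1+o_p(1),\qquad\sum_j|\theta_j|^2/\Lambda_m=1+\beta_{CW}^2+\tau^2+o_p(1).$$

Conditioning on membership in $\mathcal P_m$ thus changes the mixture by $o(1)$, and this defines $Q_m^+$. Replacing $v$ by $-v$ gives $Q_m^-$. ∎

**Proof of Theorem 2.2.** A symmetric procedure has the same distribution under $P_m$ and $\tilde P_m$.

(a) For every design in $Q_m^+$, the event $\hat U<\beta_{CW}-\tau\varepsilon_m$ implies $\hat U<\beta_{\min}$. Its probability is therefore at most $\alpha_2+o(1)$ under $Q_m^+$, and hence under $P_m$. Likewise, $Q_m^-$ gives $P_m(\hat L>\beta_{CW}+\tau\varepsilon_m)\le\alpha_1+o(1)$.

(b) Fix $\varepsilon\in(0,1]$ and construct $\nu^{(3)}$ as above. Its support has radius $O(\sqrt\lambda)$. Lemma A.2, with the roles of the two distributions reversed, gives

$$m\chi^2(P_\nu\|P_{\nu^{(3)}})=O(m\lambda^4)=O(1).$$

Designs drawn from $\nu^{(3)}$ lie in $\mathcal P_m$ with probability tending to one, and they have $\beta_{\min}\ge\beta_{CW}-C\varepsilon$. So the event $\hat\beta<\beta_{CW}-2C\varepsilon$ has vanishing probability under $P_{\nu^{(3)}}^m$. The bounded $\chi^2$ divergence transfers this to $P_\nu^m$, and Lemma A.3 transfers it to $P_m$. The other tail is handled in the same way, and $\varepsilon$ is arbitrary. ∎

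**Proof of Theorem 2.3(a) and (b).** Since $0\le u_j\le C$ and $\overline{u^2}=1$, we have $\bar u\ge1/C$. Also $\beta_U=\beta_{CW}+\tau\bar v/\bar u$.

(a) Let $\nu'$ be the image of $\nu$ under $(\mu,\gamma)\mapsto(\mu,\beta_U\mu)$. First moments agree, so $m\chi^2(P_{\nu'}\|P_\nu)=O(m\lambda^2)\to0$. With probability tending to one, a design drawn from $\nu'$ lies in $\mathcal P_m^+$ and has $H=\{\beta_U\}$. Now argue as in Theorem 2.2(a).

(b) We first show that a positive definite $3\times3$ matrix $M$ with positive entries can be written as $BB'$, where $B$ is $3\times3$ with positive entries. This is a strict form of a result of Maxfield and Minc (1962).

Scale $M$ to have unit diagonal, and order the indices so that $M_{23}$ is the largest off-diagonal entry. Then $M_{23}>M_{12}M_{13}$, so the Cholesky factor is nonnegative and has a positive first column. Small rotations of the column pairs $(1,2)$ and $(1,3)$ make every entry positive.

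For $\tilde M$ near $M$, the matrix $\tilde M^{1/2}M^{-1/2}B$ is a positive factor of $\tilde M$. On a compact set of such matrices, the entries of $B$ can therefore be kept bounded and bounded away from zero.

Now put $b=\min(\beta_U,\beta_{CW})-\tau\varepsilon$ and

$$w=\frac{\gamma-b\mu}{\tau\sqrt\lambda}=v+tu,\qquad t=\frac{\beta_{CW}-b}{\tau}\in[\varepsilon,C+\varepsilon].$$

Then $\bar w\ge\varepsilon/C$ and $\overline{uw}\ge\varepsilon$. By Assumption 2(iii), the Gram matrix of $(1,u,w)$ stays in a compact set of positive definite matrices with positive entries. Factor it as $BB'$, and put mass $B_{1i}^2$ at $(u,w)=(B_{2i},B_{3i})/B_{1i}$ for $i=1,2,3$.

This distribution is bounded and has the same first and second moments as the true cells. All its atoms have $u,w>0$, so their first stages are positive and their conditional LATEs exceed $b$. Designs drawn from it lie in $\mathcal P_m^+$ with probability tending to one, and Lemma A.2 gives $m\chi^2=O(m\lambda^3)\to0$. Hence $P_m(\hat U<b)\le\alpha_2+o(1)$. The argument for $\hat L$ is the mirror image. ∎

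## Appendix B: Asymptotic Theory

**Lemma B.1.** *For each monomial of degree $d\le4$, $EU_j[\cdot]^4\le C'$ uniformly on $\mathcal P_m$.*

**Proof.** Write $V_{jk}=\theta_j/\sqrt N+e_{jk}$. Since $|\theta_j|\le1$, $U_j$ is a linear combination with bounded coefficients of statistics of the form

$$N^{-d'/2}\sum_{k_1,\dots,k_{d'}\text{ distinct}}\ \prod_{i}e_{jk_i}^{(c_i)},\qquad 0\le d'\le d,$$

where the superscripts select coordinates. In the fourth moment of such a statistic, a term vanishes unless each block that appears does so at least twice. There are $O(N^{2d'})$ remaining terms. Each is bounded, because no block appears more than four times. ∎

**Proof of Proposition 3.1.** (a) Draw the $\theta_j$ independently and uniformly, either from $\{\pm\sqrt\lambda(1,0)'\}$ or from $\{\pm\sqrt\lambda(1,1)'\}$. All these designs lie in $\mathcal P_m$ for large $m$, with $H=\{0\}$ and $H=\{1\}$ respectively. First moments agree and $m\lambda^2=O(1)$, so by Lemma A.2 the two mixtures have bounded $\chi^2$ divergence. An estimator that converges to zero under the first therefore also does so under the second.

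(b) On $\mathcal P_m$, the Cauchy–Schwarz inequality gives $|\beta_{CW}|\le\sqrt{2K}$. Put

$$R_j=U_j[\mu\gamma]-\beta_{CW}U_j[\mu^2]=\frac1{N-1}\sum_{k\ne l}V_{jk}'AV_{jl}.$$

The $R_j$ are independent, have bounded fourth moments, and satisfy $\sum_jER_j=0$. Let $\Omega_{jk}=\operatorname{Var}(V_{jk})\succeq|\kappa|^2I/K$. The degenerate part of $R_j$ gives

$$\operatorname{Var}(R_j)\ge\frac2{(N-1)^2}\sum_{k\ne l}\operatorname{tr}(A\Omega_{jk}A\Omega_{jl})\ge c .$$

Lyapunov's theorem therefore applies to $\sum_jR_j$ along any sequence in $\mathcal P_m$. Moreover, $\sum_jU_j[\mu^2]=\Lambda+O_p(\sqrt m)=\Lambda(1+o_p(1))$, and

$$\hat\beta_J-\beta_{CW}=\frac{\sum_jR_j}{\sum_jU_j[\mu^2]}=o_p(1).$$

Finally, $\sum_j(ER_j)^2\le C'\sum_j|\theta_j|^4=o(m)$. The sum of squares in $\widehat{se}$ thus equals $\sum_j\operatorname{Var}(R_j)+o_p(m)$, and the claim follows. ∎

**Proof of Theorem 3.2.** For this tilt, $\Gamma=\Omega^{-1}$. For a tilted cell with $|\theta|\le C'\sqrt\lambda$, the block covariance is $\Omega_\theta=\Omega+o(1)$, and

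$$E_\theta R_j=\theta'A\theta,\qquad\operatorname{Var}_\theta(R_j)=\frac{2N}{N-1}\operatorname{tr}(A\Omega_\theta A\Omega_\theta)+4\theta'A\Omega_\theta A\theta=\sigma^2+o(1). \tag{3}$$

Hence $\widehat{se}/(\sigma s_m)\to_p1$, and Proposition 3.1 shows that the jackknife bound attains equality. For the inequality, fix $h>x$ and let $\mathcal E=\{\hat L>\beta_{CW}-x\sigma s_m\}$.

*Step 1: a nearby distribution with a smaller CWLATE.* Let $\bar\theta$ and $S$ be the mean and covariance of $\nu$. By Assumption 2 and $\tau\ge1/C$, both eigenvalues of $S$ are of order $\lambda$. Put

$$D=-\frac{2h}{\sigma\sqrt m}\,\Omega A\Omega,\qquad B=(S+D)^{1/2}S^{-1/2}=I+O(s_m).$$

Let $\nu'$ be the image of $\nu$ under $\theta\mapsto\bar\theta+B(\theta-\bar\theta)$. Its mean is unchanged, and its second-moment matrix is shifted by $D$. Since $\operatorname{tr}(AD)=-h\sigma/\sqrt m$,

$$\frac{\int\mu\gamma\,d\nu'}{\int\mu^2d\nu'}=\beta_{CW}-h\sigma s_m(1+o(1)).$$

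After standardization, $\nu'$ satisfies the conditions of Lemma A.1 with $2C$ in place of $C$. Choose $r_m\ll\varepsilon_m\ll s_m$, and apply the construction of $Q_m^-$ to $\nu'$. It yields a mixture of designs in $\mathcal P_m$ that is within $o(1)$ of $P_{\nu'}^m$. For large $m$, all these designs have $\beta_{\max}\le\beta_{CW}-x\sigma s_m$. Therefore

$$P_{\nu'}^m(\mathcal E)\le\alpha+o(1). \tag{4}$$

*Step 2: the distance between $\nu$ and $\nu'$.* In Lemma A.2 we have $\Delta_1=0$ and $\|\Delta_2\|^2=\|\Omega^{-1/2}D\Omega^{-1/2}\|^2=2h^2/m$. For $k\ge3$, $\|\Delta_k\|\le s_m(C'\sqrt\lambda)^k$. Since $s_m^2\lambda^3=\lambda/m$, it follows that

$$\chi^2(P_\nu\|P_{\nu'})\le\frac{h^2+o(1)}m.$$

Write $E'$ for expectation under $P_{\nu'}^m$. The likelihood ratio $\mathcal L=dP_\nu^m/dP_{\nu'}^m$ then satisfies $E'\mathcal L^2\le e^{h^2}+o(1)$.

*Step 3: the power bound.* Let $T=h+\sum_jR_j/(\sigma\sqrt m)$. By (3) and Lyapunov's theorem, $T\to_dN(0,1)$ under $P_{\nu'}^m$ and $T\to_dN(h,1)$ under $P_\nu^m$.

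Let $g(t)=e^{ht-h^2/2}$ and $g_n=\min(g,n)$, and let $\xi$ be standard normal. Expanding the square gives

$$\limsup_mE'\{\mathcal L-g_n(T)\}^2\le e^{h^2}-2E[g(\xi)g_n(\xi)]+Eg_n(\xi)^2=E\{g(\xi)-g_n(\xi)\}^2 .$$

The right side tends to zero as $n\to\infty$. In addition,

$$g_n(T)1_{\mathcal E}\le g(z_\alpha)1_{\mathcal E}+\{g_n(T)-g(z_\alpha)\}_+ .$$

Use (4), let $m\to\infty$, and then let $n\to\infty$. This gives

$$\limsup_mP_\nu^m(\mathcal E)\le\alpha g(z_\alpha)+E\{g(\xi)-g(z_\alpha)\}_+=\Phi(h-z_\alpha).$$

Lemma A.3 and symmetry transfer the bound to $P_m$. Letting $h\downarrow x$ completes the proof. Upper bounds are treated by reversing signs. ∎

**Proof of Theorem 3.3.** Let $k(\mu)=1+a\mu/\sqrt\lambda+a^2\mu^2/\lambda$. Then $\beta_a=T_Y/T_X$, where

$$T_Y=\frac1{\Lambda_m}\sum_j\mu_j\gamma_jk(\mu_j),\qquad T_X=\frac1{\Lambda_m}\sum_j\mu_j^2k(\mu_j)\ge\frac38 .$$

Estimate both sums using $U_j[\cdot]$. Call the errors $e_Y$ and $e_X$, and the ratio of the estimates $\hat\beta_a$. By Lemma B.1, both errors have mean zero and variance at most

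$$C'\Big(\frac1{m\lambda^2}+\frac{a^2}{m\lambda^3}+\frac{a^4}{m\lambda^4}\Big)=C'\Big(s_m^2+\frac{a^2s_m}{r_m}+\frac{a^4}{r_m^2}\Big)=o(a^2).$$

Choose $h_m\ll|a|$ such that $h_m^2$ dominates this bound. Because

$$T_X(\hat\beta_a-\beta_a)=e_Y-\hat\beta_ae_X,$$

the interval $\hat\beta_a\pm h_m(1+|\hat\beta_a|)$ covers $\beta_a$ with probability tending to one, uniformly on $\mathcal P_m$. Under Assumption 2,

$$\beta_a-\beta_{CW}=\tau\,\frac{a\,\overline{u^2v}+a^2\,\overline{u^3v}}{1+a\,\overline{u^3}+a^2\,\overline{u^4}},$$

where the denominator is at least $3/4$. This gives (2). It also shows that $\beta_a$ is bounded, so the interval has length $O_p(h_m)$.

If $\Lambda_m\gg m^{3/4}$, then $r_m\to\infty$ and $a$ may be a constant. Truncate both $\hat\beta_a$ and $\beta_a$ at $\pm(\sqrt{2K}+1)$. On the coverage event, the truncated values differ by $O(h_m)$. The truncated $\beta_a$ lies between $\beta_{CW}$ and $\beta_a$, and hence in $H$. The truncated estimator is therefore causal. Under Assumption 2 with $a$ small, truncation leaves $\beta_a$ unchanged. ∎

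**Proof of Theorem 2.3(c).** Repeat the preceding argument with weights $\mu_j^d$ for $d\in\{1,3\}$, dividing the sums by $m\lambda^{d/2}$. On $\mathcal P_m^+$, the denominators satisfy $\bar u\ge1/K$ and $\overline{u^3}\ge2^{-3/2}$, and the errors have variance at most $C'/(m\lambda^d)$.

For $d=1$, this variance vanishes when $\Lambda_m\to\infty$. Since $\beta_U$ is bounded on $\mathcal P_m^+$, the ratio estimator is uniformly consistent. Combining it with $\hat\beta_J$ handles convex combinations when $\Lambda_m\gg m^{1/2}$.

For $d=3$, the variance vanishes when $\Lambda_m\gg m^{2/3}$. The corresponding interval is honest, and it shrinks to its target under Assumption 2. ∎
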